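# Proof Lengths for Guarded Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarded logics have the finite model property and the tree-like model property. Each gives a normal form for proofs. By the first, reasoning that is sound only on finite structures can be eliminated. By the second, resolution can be confined to small clauses. We determine what these normal forms cost.

Our main result is that the first has polynomial cost. A refutation of a guarded or clique-guarded sentence that uses Skolem functions, a linear order and finite induction can be turned, in polynomial time, into a refutation in the plain predicate calculus with cut. The result extends to conjunctive queries, frontier-guarded rules and guarded negation sentences in normal form, provided that each unguarded join has a bounded number of variables.

The second has doubly exponential cost. For every polynomial bound on the variables and the term depth of clauses, we give disjunctive guarded rules with resolution refutations of polynomial size, for which every resolution refutation that obeys the bound and adds no new symbols is doubly exponentially long.

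# 1 Introduction

## 1.1 Motivation

A satisfiable sentence of the guarded fragment (GF) of Andréka et al. (1998) has a finite model and a tree-like model (Grädel, 1999a). Both properties extend to conjunctive query answering (Bárány et al., 2014) and to guarded negation (Bárány et al., 2015). Each can be read as a statement about proofs:

- By the finite model property, one may order the domain, choose witnesses and argue by induction. Whatever is refuted in this way also has an ordinary refutation.
- By the tree-like model property, resolution needs only clauses with few variables and shallow terms. This is how Kappelmann (2019) explains the procedures of de Nivelle (1998) and Ganzinger and de Nivelle (1999) for guarded tuple-generating dependencies (GTGDs) and their disjunctive variant (DisGTGDs).

Neither statement says how long the resulting proof is. One can discard the given proof and run a decision procedure, but this may take doubly exponential time even if the given proof was short.

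Length matters here, since Kappelmann's reason for preferring resolution to automata is that it may finish well before the worst case. He also counts the absence of Skolem functions as an advantage of his algorithm for GTGDs, and then reintroduces them for DisGTGDs to avoid a blow-up. For first-order logic in general, how much Skolem functions can shorten proofs is a question of Pudlák (Clote and Krajíček, 1993, Problem 22).

Our goal is to find out whether the two properties turn short proofs into short proofs.

## 1.2 Contributions

We call a refutation *extended* if it may use Skolem functions for arbitrary formulas, a linear order on the domain, and induction in both directions along that order.

**Theorem A.** *An extended refutation of a guarded or clique-guarded sentence can be transformed in polynomial time into a refutation in the plain predicate calculus with cut.*

Equality, constants and unbounded arities are allowed. The full statement, Theorem 4.3, also covers sentences $\varphi$ with unguarded joins of at most $h$ variables. It transforms a refutation of size $s$ in time polynomial in $s$ and $|\varphi|^h$. For queries with a bounded number of variables, finite controllability under DisGTGDs thus becomes a polynomial-time transformation of proofs.

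The proof builds a finite model from the types realised in an arbitrary model. The finite model can be doubly exponentially large, but it has a short definition, and its correctness and its induction principles have short proofs.

**Theorem B.** *For every polynomial $q$, there are atomic query answering problems under DisGTGDs whose clause sets $\Gamma_n$ have size polynomial in $n$ and satisfy the following.*

*(a) $\Gamma_n$ has a resolution refutation of size polynomial in $n$.*

*(b) For large $n$, every resolution refutation of $\Gamma_n$ whose clauses have at most $q(|\Gamma_n|)$ variables and term depth at most $q(|\Gamma_n|)$ contains at least $2^{2^n/n^{O(1)}}$ clauses.*

The lower bound holds for every ordering and selection strategy, and for much stronger inference rules than resolution (Definition 5.1). It does not cover calculi that introduce new symbols. The known procedures give a doubly exponential upper bound.

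## 1.3 Outline

Section 2 fixes the calculi and the class of sentences. We construct the finite model in Section 3 and turn the construction into a transformation of proofs in Section 4. Section 5 proves Theorem B. Section 6 discusses related and future work.

# 2 Preliminaries

## 2.1 Plain and Extended Refutations

We work in first-order logic with equality. Input sentences contain relation symbols and constants. We fix a Hilbert-style calculus and measure formulas and proofs by their number of symbols. The sequent calculus with cut is polynomially equivalent (see Pudlák, 1998). A *plain refutation* of $\varphi$ is a proof of $\neg\varphi$ in the signature of $\varphi$.

**Definition 2.1 (Extended refutation).** Let $<$ and $f_1,\dots,f_m$ be fresh symbols. An *extended refutation* of $\varphi$ is a proof of $\neg\varphi$ from the following axioms:

(a) $<$ is a strict linear order.

(b) For any formula $\theta(x,\vec z)$ of the extended signature: for all $\vec z$, if some $x$ satisfies $\theta$, then there is a least and a greatest such $x$.

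(c) For each $i$, one Skolem axiom $\forall\vec x\,(\exists y\,\theta_i(\vec x,y)\to\theta_i(\vec x,f_i(\vec x)))$, where $\theta_i$ does not contain $f_i,\dots,f_m$.

Every finite structure expands to a model of these axioms. They are not conservative over first-order logic in general.

**Example 2.2.** Let $\varphi$ say that $R$ is transitive and irreflexive and that every element has an $R$-successor. By induction on $x$, the set $\{y\mid y\le x\}$ has an $R$-maximal member. Taking the greatest $x$ gives an extended refutation, although $\varphi$ is satisfiable.

## 2.2 Guarded Sentences

A *guard* for a set of variables is a conjunction of disjunctions of formulas $\exists\vec z\,\alpha$, where $\alpha$ is an atom and $\vec z$ may be empty. We require that for any two distinct variables of the set, some conjunct has both of them free in all its disjuncts. In particular, an atom containing all the variables is a guard.

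**Definition 2.3 (∀-guarded formula).** The *∀-guarded* formulas are built from literals, $\top$ and $\bot$ by $\wedge$, $\vee$, unrestricted existential quantification, and blocks
$$\forall\vec y\,(\psi_1\vee\dots\vee\psi_r).$$
Here each $\psi_i$ is a ∀-guarded formula $\neg\gamma_i\vee\chi_i$, where $\gamma_i$ is a guard for the free variables of $\psi_i$ and $\neg\gamma_i$ is written in negation normal form.

A block with $r\ge2$ is a *join*, and its *variables* are the free variables of $\psi_1\vee\dots\vee\psi_r$. The *join width* of a formula is the largest number of variables of one of its joins, or $0$ if it has none.

The division into blocks is part of the input. Recall that a *DisGTGD* is a rule $\forall\vec x\,(\beta\to\bigvee_i\exists\vec y_i\,\eta_i)$, where $\beta$ and the $\eta_i$ are conjunctions of atoms and one atom of $\beta$ contains all of $\vec x$. A *GTGD* has one disjunct.

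**Example 2.4.** In negation normal form, the following are ∀-guarded.

- Sentences of GF and of the clique-guarded fragment (Grädel, 1999b) have join width $0$.
- Let $\mathcal D$ be a database, $\Sigma$ a set of DisGTGDs, and $Q$ a union of Boolean conjunctive queries with at most $h$ variables each. Then $\mathcal D\wedge\Sigma\wedge\neg Q$ has join width at most $h$.
- Frontier-guarded rules with at most $h$ body variables have join width at most $h$. So do guarded negation sentences with at most $h$ variables in the normal form of Bárány et al. (2015).

## 2.3 Proof Machinery

A *sequence of definitions* consists of sentences $\forall\vec x\,(P_i(\vec x)\leftrightarrow\theta_i)$, where the $P_i$ are fresh and $\theta_i$ contains only earlier ones.

**Theorem 2.5 (Avigad, 2003).** *Suppose a formula without defined symbols has a proof from $\exists x\exists y\,x\ne y$ and a sequence of definitions. From this proof, one can compute in polynomial time a proof from $\exists x\exists y\,x\ne y$ alone.*

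An *interpretation* $\mathcal I$ represents elements by tuples. It consists of formulas, possibly with parameters, for the domain, for equality, for each relation symbol, and for the graph of each function symbol and constant. Its *side conditions* say that the domain is non-empty, that equality is an equivalence respected by the other formulas, and that the graphs are total and single-valued. The next lemma is standard.

**Lemma 2.6.** *Given $\mathcal I$ and a proof of a sentence $\theta$ from sentences $\Delta$, one can compute in polynomial time a proof of $\theta^{\mathcal I}$ from $\Delta^{\mathcal I}$ and the side conditions.*

*Proof.* Translate line by line, naming the value of each subterm by an existentially quantified tuple. The translated equality and instantiation axioms are proved by induction on their terms and formulas, with polynomially many steps per symbol. The remaining axioms and rules translate directly. ∎

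# 3 A Finite Model Built from Types

Fix a ∀-guarded sentence $\varphi$ and a structure $\mathcal M$ with domain $M$. Let $h$ be the maximum of $2$ and the join width of $\varphi$, and let $w:=|\varphi|+1$. Let $N\subseteq M$ be the set of *named* elements, that is, the values of the constants. All maps on unnamed elements are tacitly extended by the identity on $N$.

In a tree-like chase, each element is born in a bag together with some older elements. Our elements remember a bounded amount of this history, and they refer to older elements by colours.

**Example 3.1.** Suppose every element needs an $R$-successor and directed triangles are forbidden. Identifying elements of equal type may create a loop. Instead, let each element carry its own colour and those of its last two ancestors, and let a successor take a colour different from these three. Four colours suffice, and no triangle can close.

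## 3.1 The Construction

The *conjuncts* of a join $\psi=\forall\vec y\,(\psi_1\vee\dots\vee\psi_r)$ are the formulas $\psi,\neg\psi_1,\dots,\neg\psi_r$. No assignment satisfies all of them. For a set $S$ of variables of the join, put
$$\psi^S:=\exists S\ \bigwedge\{\theta\mid\theta\text{ is a conjunct of }\psi\text{ with a free variable in }S\}.$$
Let $\Phi$ consist of the subformulas of $\varphi$, an atom $R(x_1,\dots,x_r)$ for each relation symbol, all formulas $\psi^S$, and the negations of all these. Its total size is $2^h|\varphi|^{O(1)}$.

A partial injection $g$ on $M\setminus N$ *preserves* $\Phi$ if $\mathcal M\models\theta(\vec m)\leftrightarrow\theta(g(\vec m))$ for all $\theta\in\Phi$ and all tuples $\vec m$ over $\operatorname{dom}(g)\cup N$. Such maps include identities and are closed under restriction, inverse and composition.

The *colours* are the numbers $1,\dots,w^{h+1}$. A *clique* in a directed graph is a set in which any two distinct vertices are joined by an edge in some direction.

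**Definition 3.2 (Bags and vertices).** We define directed graphs $V_0,\dots,V_h$, all disjoint from $N$.

- A *$0$-bag* is an injection from a set of colours into $M\setminus N$. Two $0$-bags $a,a'$ *agree* on $L$ if the map $a(k)\mapsto a'(k)$, for $k\in L$, preserves $\Phi$.
- For $j\ge1$, a *$j$-bag* is an injection from a set of colours onto a clique of $V_{j-1}$. Two $j$-bags *agree* on $L$ if they coincide on $L$.
- A vertex of $V_j$ is a tuple $e=(k,L_1,\dots,L_h,a)$. The $L_i$ are sets of colours with $k\in L_1\subseteq\dots\subseteq L_h$ and $|L_i|\le w^i$, and $a$ is a $j$-bag with domain $L_1$. We identify vertices that differ only by bags that agree on $L_1$.
- There is an edge $e\to e'$, where $e'=(k',L_1',\dots,L_h',a')$, if
$$k'\in L_1,\qquad L_i'\subseteq L_{i+1}\ \ (i<h),\qquad k\notin L_h',$$
and $a,a'$ agree on $L_1\cap L_1'$.

We call $k$ the *colour* $\operatorname{col}(e)$ of $e$. For $j\ge1$, its *projection* is $\operatorname{pr}(e):=a(k)\in V_{j-1}$.

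Since $\Phi$ is finite, so are all the $V_j$.

**Lemma 3.3.**

*(a) $V_j$ has no directed cycle of length at most $h+1$.*

*(b) The members of a clique have distinct colours. A non-empty clique has a unique member, its* top*, with an edge to every other member.*

*(c) Let $j\ge1$ and $e\in K\subseteq V_j$. If $e$ has an edge to every other member of $K$, then $\operatorname{pr}(K)$ is a clique. If $K$ is a clique, then $\operatorname{pr}$ is injective on $K$.*

*Proof.* (a) Consider a path $e_0\to\dots\to e_t$ with $0\le t\le h$. The inclusions along the path put $\operatorname{col}(e_t)$ into the set $L_h$ of $e_0$. This excludes an edge $e_t\to e_0$.

(b) If $e\to e'$, then $k\notin L_h'$ and $k'\in L_h'$. By (a), a clique has no cycles of length at most three, so its edges order it linearly.

(c) Let $a$ be the bag of $e$. For $e'\in K$, agreement gives $\operatorname{pr}(e')=a(\operatorname{col}(e'))$. The image of $a$ is a clique, and $a$ is injective. For the second claim, take $e$ to be the top and use (b). ∎

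**Definition 3.4 (Embedding).** Let $K\subseteq V_j$ be a non-empty clique whose top has bag $a$. An injection $g:K\to M\setminus N$ is an *embedding* of $K$ if

- $j=0$ and the map $a(\operatorname{col}(e))\mapsto g(e)$, for $e\in K$, preserves $\Phi$; or
- $j\ge1$ and $g=g'\circ\operatorname{pr}$ for an embedding $g'$ of $\operatorname{pr}(K)$.

The empty map embeds the empty clique.

**Lemma 3.5.** *Every clique has an embedding, and restrictions of embeddings are embeddings. If $g_1,g_2$ embed the same clique, then $g_2\circ g_1^{-1}$ preserves $\Phi$.*

*Proof.* Let $j=0$. The map $a\circ\operatorname{col}$ is an embedding, and the last claim follows by composition. For restrictions, let $\emptyset\ne K'\subseteq K$ have tops $e'$ and $e$. Either $e=e'$ or $e\to e'$. The colours of $K'$ lie in $L_1\cap L_1'$, where the two bags agree, so composition applies again. For $j\ge1$, all claims follow by induction and Lemma 3.3(c). ∎

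The next lemma plays the role of a chase step.

**Lemma 3.6 (Extension).** *Let $g$ embed a clique $K\subseteq V_j$ with $|K|<w$, and let $m\in M\setminus(N\cup g(K))$. There is a vertex $e\notin K$ such that $K\cup\{e\}$ is a clique embedded by $g\cup\{e\mapsto m\}$.*

*Proof.* We use induction on $j$. The sets $L_h'$ of the members $e'\in K$ contain fewer than $w^{h+1}$ colours in total. Choose a colour $k$ outside all of them, and set
$$L_1:=\{k\}\cup\operatorname{col}(K),\qquad L_{i+1}:=\{k\}\cup\bigcup_{e'\in K}L_i'.$$
These sets are increasing and satisfy the size bounds. We define a bag $a$ on $L_1$ as follows.

- If $j=0$, put $a(\operatorname{col}(e')):=g(e')$ and $a(k):=m$.
- If $j\ge1$, write $g=g'\circ\operatorname{pr}$. The inductive hypothesis for $g'$ and $m$ gives a vertex $u\in V_{j-1}$. Put $a(\operatorname{col}(e')):=\operatorname{pr}(e')$ and $a(k):=u$.

Let $e:=(k,L_1,\dots,L_h,a)$. We claim that $e\to e'$ for all $e'\in K$. The conditions on colours hold by construction, and $L_1\cap L_1'=\operatorname{col}(K)\cap L_1'$. On this set, both $a$ and $a'$ agree with the bag of the top of $K$, and hence with each other.

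Thus $K\cup\{e\}$ is a clique with top $e$. By the choice of $a$, it has the required embedding. ∎

An assignment $\beta$ into $V_j\cup N$ *supports* $\theta\in\Phi$ if the unnamed values of the free variables of $\theta$ form a clique and $\mathcal M\models\theta[g\circ\beta]$ for an embedding $g$ of that clique. By Lemma 3.5, we may test this with any embedding of that clique or of a larger one. If $j\ge1$ and $\beta$ supports $\theta$, then so does $\operatorname{pr}\circ\beta$.

**Definition 3.7 (The structure $\mathcal A$).** The domain of $\mathcal A$ is $V_h\cup N$, and constants keep their values. A fact $R(e_1,\dots,e_r)$ holds in $\mathcal A$ if the assignment $x_i\mapsto e_i$ supports $R(x_1,\dots,x_r)$.

If $N=\emptyset$, the domain is non-empty by Lemma 3.6 applied to the empty clique.

## 3.2 Correctness

The $h$ levels serve to treat joins. Each projection allows us to eliminate one variable.

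**Lemma 3.8 (Joins).** *No assignment into $V_h\cup N$ supports all conjuncts of a join of $\varphi$.*

*Proof.* Suppose $\beta$ supports all conjuncts of the join $\psi$. Let $G$ be the graph on the variables of the join in which two variables are adjacent if they are free in a common conjunct. The free variables of $\psi^S$ form the set $\partial S$ of neighbours of $S$ outside $S$.

For a set $T$ of variables, the *$T$-formulas* are the conjuncts with no free variable in $T$, together with the formulas $\psi^S$ for the connected components $S$ of $G[T]$. Write $\beta_t:=\operatorname{pr}^t\circ\beta$.

**Claim.** *For each $t$ up to the number of variables, there is a set $T$ of $t$ variables such that $\beta_t$ supports all $T$-formulas.*

*Subproof.* The case $t=0$ is our assumption. Suppose $T$ works for $t$ and some variable lies outside $T$. Then $t<h$.

If all variables outside $T$ have named values, let $x$ be any of them. Otherwise, Lemma 3.3(a) gives a variable $x\notin T$ whose value is unnamed and has no incoming edge from the values of the variables outside $T$. Let $S$ be the component of $x$ in $G[T\cup\{x\}]$.

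Consider the $T$-formulas in which $x$ is free. Their free variables are exactly $\{x\}\cup\partial S$. Together they imply $\psi^S$. Indeed, a conjunct that meets $S$ either meets exactly one component of $G[T]$, which is then adjacent to $x$, or avoids $T$ and contains $x$.

Each $y\in\partial S$ thus occurs with $x$ in a supported formula. By the choice of $x$, the value $\beta_t(y)$ is named, equals $\beta_t(x)$, or receives an edge from $\beta_t(x)$. By Lemma 3.3(c), the unnamed values of $\{x\}\cup\partial S$ under $\beta_{t+1}$ form a clique. Let $g$ embed it.

The assignment $\beta_{t+1}$ still supports all $T$-formulas. Those containing $x$ therefore hold in $\mathcal M$ under $g\circ\beta_{t+1}$, and so does $\psi^S$. Hence $T\cup\{x\}$ works for $t+1$. □

Once $T$ contains all variables, the $T$-formulas are sentences true in $\mathcal M$. They say that the conjuncts of $\psi$ can be satisfied simultaneously, a contradiction. ∎

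**Proposition 3.9.** *If an assignment $\beta$ into $\mathcal A$ supports a subformula $\theta$ of $\varphi$, then $\mathcal A\models\theta[\beta]$. In particular, $\mathcal M\models\varphi$ implies $\mathcal A\models\varphi$.*

*Proof.* We use induction on $\theta$. Let $g$ embed the clique $K$ of unnamed values of its free variables.

Relational literals are covered by Definition 3.7, and equality literals by the injectivity of $g$ on $K\cup N$. Conjunction and disjunction follow from Lemma 3.5.

For $\theta=\exists y\,\chi$, take a witness $m$ in $\mathcal M$. If $m\in N\cup g(K)$, assign its preimage to $y$. Otherwise, assign the vertex given by Lemma 3.6. The extended assignment supports $\chi$.

Finally, let $\theta=\forall\vec y\,(\psi_1\vee\dots\vee\psi_r)$, and suppose an extension $\beta'$ of $\beta$ falsifies every $\psi_i$ in $\mathcal A$. Then each guard $\gamma_i$ holds in $\mathcal A$. Unnamed elements that occur together in a fact of $\mathcal A$ are equal or adjacent, so the unnamed values of the free variables of $\psi_i$ form a clique. By the inductive hypothesis, $\beta'$ does not support $\psi_i$. It therefore supports $\neg\psi_i$.

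If $r\ge2$, this contradicts Lemma 3.8. If $r=1$, the clique for $\psi_1$ contains $K$. Any embedding of it makes both $\theta$ and $\neg\psi_1$ true in $\mathcal M$, which is impossible. ∎

# 4 Eliminating Skolem Functions and Induction

We now carry out Section 3 inside the predicate calculus, with $\mathcal M$ as the universe of discourse. We use two parameters $0,1$ and the hypothesis $0\ne1$. We also use definitions, which take these parameters as additional arguments.

A definition or proof is *short* if it can be written down in time $|\varphi|^{O(h)}$. Note that $h^{O(h)}$ is within this bound.

## 4.1 Complexity Analysis

**Lemma 4.1.** *There are short definitions of an interpretation $\mathcal I$ that describes $\mathcal A$ in $\mathcal M$, and short proofs of its side conditions and of $\varphi\to\varphi^{\mathcal I}$.*

*Proof.* We describe the representation, the definitions and the proofs in turn.

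*Representation.* A bit is a variable equal to $0$ or $1$, and a colour is a string of bits. A set of at most $b$ objects is a list of $b$ slots, each with a bit saying whether it is occupied. A map is a set of pairs.

A vertex of $V_j$ then takes $w^{O(h)}$ bits and $w$ objects of the level below, where the level below $V_0$ is $M$. For $j\le h$, this is $w^{O(h)}$ variables in total. An element of $\mathcal A$ is a vertex of $V_h$ or a named element, with a bit to tell which.

*Definitions.* Quantification over colours, formulas of $\Phi$ or members of a set becomes a conjunction or disjunction. The only notion that concerns exponentially many tuples is "$g$ preserves $\Phi$". We express it by
$$\bigwedge_{\theta\in\Phi}\ \forall\vec x\,\vec x'\,\Bigl(\bigwedge_i g(x_i)=x_i'\ \to\ \bigl(\theta(\vec x)\leftrightarrow\theta(\vec x')\bigr)\Bigr),$$
where $g(x)=x'$ is a disjunction over the slots of $g$ and the constants.

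For each level, we introduce predicates for vertices, their equality, edges, cliques, projection, embeddings and support. Each has a short definition in terms of earlier predicates.

*Proofs.* The closure properties of maps that preserve $\Phi$ have short proofs. For composition, fix $\theta$, introduce the intermediate values one coordinate at a time, and instantiate the two hypotheses. Restriction and inverse are simpler. Level by level, these properties show that equality of vertices is an equivalence respected by the other predicates.

Most steps in Section 3 apply such a closure property, compare a constant number of members or colours, or fill a list slot by slot. Each of these expands into a short proof. In particular, the unions in Lemma 3.6 are concatenations of lists, so their size bounds need no counting. Subsets and subtuples are quantified as lists, so we never enumerate them. The remaining steps are as follows.

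1. *Cycles and sources.* Lemma 3.3(a) is a chain of at most $h$ inclusions. The choice of $x$ in Lemma 3.8 follows by tracing incoming edges for $h$ steps, which gives $h^{O(h)}$ cases.
2. *Tops.* We prove successively that the first $i$ slots of a clique are empty or have a top. Each step compares one new member with the previous top and uses the absence of triangles.
3. *Fresh colours.* Let $\kappa:=w^{h+1}$. For $i=0,\dots,\kappa-1$, we prove that for any $i$ colours there exist $\kappa-i$ distinct colours that avoid them. Each step deletes one of the previous witnesses, with at most $\kappa+1$ cases.
4. *Inductions.* The inductions on $j$, on $t$ and on subformulas are unrolled. Each universally quantified statement is proved once and then instantiated. The Claim in Lemma 3.8 is a disjunction over at most $2^h$ sets $T$, each with at most $h$ choices of $x$.

We obtain short proofs of Lemmas 3.3, 3.5, 3.6 and 3.8 and of Proposition 3.9. They include the side conditions and $\varphi\to\varphi^{\mathcal I}$. ∎

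## 4.2 Ordering the Model

We cannot list the elements of $\mathcal A$ in a short proof. We can, however, describe each by a long bit string whose positions have short names.

**Lemma 4.2.** *There is a short definition of a relation $<$ on $\mathcal A$, with a short proof that it is a strict linear order that respects equality. For any formula $\theta(e,\vec z)$, one can construct in time polynomial in $|\theta|$ and $|\varphi|^h$ a proof that, if some element satisfies $\theta$, then a least and a greatest one does.*

*Proof.* The *code* of a vertex of $V_j$ records $k$, the sets $L_i$, and the following data.

- If $j=0$: the truth value of $\chi(a(t_1),\dots,a(t_r))$ for each $\chi\in\Phi$ and all $t_1,\dots,t_r$ that are constants or colours in $L_1$. Here $a$ fixes constants.
- If $j\ge1$: the code of $a(t)$ for each $t\in L_1$.

The code of a named element records, in separate positions, which constants denote it. Unused positions hold $0$, and we leave the last position unused.

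A position is specified by at most $h$ colours, a tag and a tuple of colours and constants. It is thus a string of $\ell=|\varphi|^{O(1)}$ bits. The predicate "the code of $e$ has a $1$ at $p$" has a short definition: select the relevant slots, and then evaluate $\chi$. Unfolding the definitions coordinate by coordinate gives a short proof that elements are equal exactly when their codes are.

Order the positions lexicographically. For any formula, there is a proof of polynomial size that it has a least position if it has one at all. For $i=0,\dots,\ell$, one proves that some satisfying position has the least possible first $i$ bits, with one case distinction per step.

Now let $e<e'$ if their codes differ and $e$ has $0$ at the first difference. The existence of first differences gives linearity. Transitivity follows by comparing two first differences.

Suppose some element satisfies $\theta$. Let $H(p)$ say:

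> Some $e$ satisfies $\theta$, and no $e'<e$ satisfying $\theta$ differs from $e$ before position $p$.

Clearly $H$ holds at the first position. Let $e$ witness $H(p)$. If $e$ does not witness $H(p+1)$, then some $e'$ satisfying $\theta$ agrees with $e$ before $p$ and has $0$ at $p$. This $e'$ witnesses $H(p+1)$.

So $H$ has no least counterexample, and it holds at the last position. Its witness there is the least element satisfying $\theta$. This argument has a fixed number of steps, each of polynomial size. For greatest elements, exchange $0$ and $1$. ∎

## 4.3 The Transformation

**Theorem 4.3.** *Let $\varphi$ be a ∀-guarded sentence of join width at most $h$, where $h\ge2$. An extended refutation of $\varphi$ of size $s$ can be transformed into a plain refutation in time polynomial in $s$ and $|\varphi|^h$.*

*Proof.* First assume $0\ne1$. Take $\mathcal I$ from Lemma 4.1 and interpret $<$ as in Lemma 4.2. For each Skolem function in turn, define its graph $F_i(\vec x,y)$ as follows: $y$ is the least element satisfying $\theta_i^{\mathcal I}(\vec x,y)$, or no element does and $y$ is the least element of $\mathcal A$.

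This definition has size polynomial in $|\theta_i|$ and $|\varphi|^h$, because it refers to the earlier graphs by name. Lemma 4.2 proves that $F_i$ is total and single-valued. It respects equality because $\theta_i^{\mathcal I}$ does. The translated Skolem axiom follows from the definition, and Lemma 4.2 also proves the translated order and induction axioms.

Lemma 2.6 now turns the given refutation into a proof of $\neg\varphi^{\mathcal I}$, and Lemma 4.1 yields $\neg\varphi$. We quantify the parameters away and remove all definitions by Theorem 2.5. The result is a proof of $\neg\varphi$ from $\exists x\exists y\,x\ne y$.

Next assume $\forall x\forall y\,x=y$. Interpret the symbols of $\varphi$ by themselves, $<$ by $\bot$, and the graph of each $f_i$ by $\top$. The side conditions and the translated axioms follow by substitution of equals, without any definitions. Lemma 2.6 again gives $\neg\varphi$.

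A case distinction combines the two proofs. ∎

Theorem A is the case of join width $0$. For query answering, we obtain the following.

**Corollary 4.4.** *Fix $h$. Let $\mathcal D$ be a database, $\Sigma$ a set of DisGTGDs, and $Q$ a union of Boolean conjunctive queries with at most $h$ variables each. A proof of $Q$ from $\mathcal D$, the Skolemisation of $\Sigma$, and the order and induction axioms can be turned in polynomial time into a proof of $Q$ from $\mathcal D$ and $\Sigma$ alone.*

*Proof.* The Skolemised rules have proofs of polynomial size from $\Sigma$ and Skolem axioms. Apply Theorem 4.3 to $\mathcal D\wedge\Sigma\wedge\neg Q$. ∎

This applies in particular to resolution refutations of the Skolemised rules, with their unifiers written out.

# 5 The Cost of Small Clauses

The resolution procedures for GF terminate because they bound the variables and the term depth of derived clauses. We show that these bounds alone can make refutations doubly exponentially longer.

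**Definition 5.1 (Bounded refutation).** A *$(v,d,p)$-refutation* of a clause set $\Gamma$ is a sequence of equality-free clauses over the signature of $\Gamma$, ending in the empty clause, such that:

(a) each clause has at most $v$ variables and nests function symbols at most $d$ deep;

(b) each clause belongs to $\Gamma$ or is a propositional consequence of at most $p$ substitution instances of earlier clauses.

Resolution, factoring, condensation and subsumption resolution satisfy (b) with $p=2$. Larger $p$ also covers hyperresolution.

## 5.1 The Rules

Fix $n,m\ge1$ and put $T:=2^m-1$. An *address* is a string in $\{0,1\}^n$. The rules build a path with positions $0,\dots,T$. They choose a bit for every address at the first position, copy the choices along the path, and check at the last position that every address has received a bit.

In the rules, $0$ and $1$ are variables. Every atom and every Skolem term has them as two further arguments, which we do not display. Let $0\le j<m$, $0\le l<n$ and $b\in\{0,1\}$. The tuples $\vec x,\vec z,\vec u$ have lengths $n$, $m-j-1$ and $l$.

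$$
\begin{aligned}
C(\vec z\,0\,1^j,y)&\to\exists y'\,H_j(\vec z,y,y') &&(1)\\
H_j(\vec z,y,y')&\to C(\vec z\,1\,0^j,y') &&(2)\\
H_j(\vec z,y,y')&\to E(0^n,y,y') &&(3)\\
E(\vec u\,0\,0^{n-l-1},y,y')&\to E(\vec u\,1\,0^{n-l-1},y,y') &&(4)\\
E(\vec x,y,y')\wedge C(0^m,y)&\to X_0(\vec x,y)\vee X_1(\vec x,y) &&(5)\\
E(\vec x,y,y')\wedge X_b(\vec x,y)&\to X_b(\vec x,y') &&(6)\\
X_b(\vec x,y)\wedge C(1^m,y)&\to B_n(\vec x,y) &&(7)\\
B_{l+1}(\vec u\,0,y)\wedge B_{l+1}(\vec u\,1,y)&\to B_l(\vec u,y) &&(8)\\
B_0(y)&\to\mathit{Goal} &&(9)
\end{aligned}
$$

The first atom of each rule is a guard. The database is $\{C(0^m,c)\}$ and the query is $\mathit{Goal}$, where $0$ and $1$ are now read as constants.

Let $\Gamma_{n,m}$ consist of the Skolemised rules, the database and the negated query. Let $\Gamma_{n,m}^-$ be the variant in which the head of (5) is just $X_0(\vec x,y)$, so that all rules are GTGDs. We write $\langle i\rangle$ for the $m$-digit binary numeral of $i$.

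**Lemma 5.2.** *Both clause sets have resolution refutations of size polynomial in $n$ and $2^m$.*

*Proof.* Put $P_i(\vec x):=C(0^m,y_0)\wedge\bigwedge_{t<i}E(\vec x,y_t,y_{t+1})$. Starting from (5), resolve with (6) and factor to obtain
$$P_i(\vec x)\to X_0(\vec x,y_i)\vee X_1(\vec x,y_i)$$
for $i=1,\dots,T$. In the variant, omit $X_1$. Resolving with (7) gives the case $l=n$ of
$$P_T(\vec u\,0^{n-l})\wedge C(1^m,y_T)\to B_l(\vec u,y_T).$$
To pass from $l+1$ to $l$, resolve (8) with two copies of this clause. Then resolve the $T$ atoms $E(\vec u\,1\,0^{n-l-1},\cdot,\cdot)$ with (4), and factor the two paths into one. At $l=0$, rule (9) gives the case $i=T$ of
$$P_i(0^n)\wedge C(\langle i\rangle,y_i)\to\mathit{Goal}.$$
To pass from $i$ to $i-1$, resolve the two atoms containing $y_i$ with (2) and (3), factor, and resolve with the Skolemised rule (1). The Skolem term disappears, since $y_i$ occurs nowhere else. At $i=0$, resolve with the database and the negated query.

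There are $O(n2^m)$ steps, and each derived clause is function-free and has $O(2^m)$ literals. ∎

## 5.2 The Lower Bound

A small clause cannot tell whether two distant nodes lie on the same path. We exploit this with structures that have many paths.

A *pattern* is a partial map from addresses to $\{0,1\}$. For a sequence $\vec\pi=(\pi_r)_{r\in\mathbb N}$ of patterns, the structure $\mathcal B(\vec\pi)$ has elements $0,1,*$ and *nodes* $(r,i)$ with $0\le i\le T$. The constants $0,1,c$ denote $0$, $1$ and $(0,0)$. The following facts hold, always with hidden arguments $0,1$:

- $C(\langle i\rangle,(r,i))$;
- $H_j(\vec z,(r,i),(r,i+1))$ if $\langle i\rangle=\vec z\,0\,1^j$;
- $E(u,(r,i),(r,i+1))$ for each address $u$;
- $X_b(u,(r,i))$ if $\pi_r(u)=b$;
- $B_l(u',(r,T))$ if $u'\in\{0,1\}^l$ and $\pi_r$ is defined on all addresses extending $u'$.

No other facts hold, so $\mathit{Goal}$ is false. The Skolem function of (1) returns the unique $H_j$-witness if there is one, and $*$ otherwise. Path $r$ is *full* if $\pi_r$ is total.

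Consider a clause together with an assignment. The pair *touches* the values of all terms and subterms of the clause. It *mentions* an address $u$ if one of its literals evaluates to $X_b(u,e)$ or $\neg X_b(u,e)$, with hidden arguments $0,1$ and a node $e$. A pattern $\rho$ *decides* the pair if one such literal has $u\in\operatorname{dom}(\rho)$ and is true on paths whose pattern extends $\rho$. None of these notions depends on $\vec\pi$.

**Lemma 5.3.** *Let $(v+1)(d+1)<2^m$, and let $\rho$ be a pattern that is undefined on $f$ addresses. In every $(v,d,p)$-refutation of $\Gamma_{n,m}$, some clause with some assignment mentions at least $f/p$ addresses and is not decided by $\rho$. For $\rho=\emptyset$, the same holds for $\Gamma^-_{n,m}$.*

*Proof.* Suppose otherwise. We consider only sequences $\vec\pi$ in which all patterns extend $\rho$ and path $0$ is full. For $\Gamma^-_{n,m}$, we also require that patterns take only the value $0$.

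Call an assignment *admissible* for a clause in $\mathcal B(\vec\pi)$ if it touches neither the last node of a full path nor the first node of a non-full path. We show by induction that every clause of the refutation is true under all admissible assignments, for all such $\vec\pi$. This fails for the empty clause, which gives the contradiction.

Among the input clauses, only (5) and (9) can be false. The former fails only at the first node of a non-full path, and the latter only at the last node of a full path.

Now let $K$ follow from instances $K_1\sigma_1,\dots,K_{p'}\sigma_{p'}$ of earlier clauses, where $p'\le p$. Suppose an admissible assignment $\alpha$ falsifies $K$ in $\mathcal B(\vec\pi)$. Assign $*$ to all variables outside $K$, and let $\alpha_t(x)$ be the value of $x\sigma_t$ under $\alpha$. No function returns a first node, so no pair $(K_t,\alpha_t)$ touches the first node of a non-full path.

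The undecided pairs $(K_t,\alpha_t)$ together mention fewer than $f$ addresses. Choose $u\notin\operatorname{dom}(\rho)$ that none of them mentions. Obtain $\mathcal B^*$ from $\mathcal B(\vec\pi)$ by recomputing the $B_l$-facts of every full path as though its pattern were undefined at $u$. All other facts stay as they are. By admissibility, $\alpha$ still falsifies $K$ in $\mathcal B^*$.

**Claim.** *Each $K_t$ is true under $\alpha_t$ in $\mathcal B^*$.*

*Subproof.* A decided pair has a true $X$-literal, so assume the pair is undecided. Every touched node lies at most $d$ positions after the value of a variable or of $c$. Hence at most $(v+1)(d+1)$ nodes are touched, and every path has an untouched node.

For each full path $r$ whose last node is touched, choose an untouched node $(r,i_r)$ and a separate untouched path $r'\ne0$. Give $r'$ the pattern $\pi_r$ with $u$ removed. Move each variable with value $(r,i)$, where $i>i_r$, to $(r',i)$. This gives a sequence $\vec\pi'$ and an assignment $\alpha_t'$.

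A function advances by at most one position, and $(r,i_r)$ is untouched. So the values of all terms move in the same way as those of the variables, and $\alpha_t'$ is admissible. Moreover, each atom of $K_t$ has the same truth value under $\alpha_t'$ in $\mathcal B(\vec\pi')$ as under $\alpha_t$ in $\mathcal B^*$:

- For $C$, $H_j$ and $E$, positions are kept and adjacent touched nodes stay together.
- For $X_b$, the address $u$ is not mentioned.
- For $B_l$, this is the definition of $\mathcal B^*$.

The inductive hypothesis now gives the claim. □

So all the instances $K_t\sigma_t$ are true under $\alpha$ in $\mathcal B^*$, while $K$ is false. This contradicts Definition 5.1(b). ∎

**Theorem 5.4.** *Let $(v+1)(d+1)<2^m$. Every $(v,d,p)$-refutation of $\Gamma_{n,m}$ has at least*
$$\frac{(4/3)^{2^n/(2p)}}{2\,(2^m+3)^v}$$
*clauses. Every $(v,d,p)$-refutation of $\Gamma^-_{n,m}$ contains a clause with at least $2^n/p$ literals.*

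*Proof.* The second claim is Lemma 5.3 with $\rho=\emptyset$.

For the first, choose $\rho$ at random. Independently at each address, let it be undefined with probability $1/2$ and take each value with probability $1/4$. With probability at least $1/2$, it is undefined on at least $2^{n-1}$ addresses. In that case, Lemma 5.3 gives an undecided pair that mentions at least $2^n/(2p)$ addresses.

Each mentioned address decides a given pair with probability at least $1/4$. So a fixed pair that mentions this many addresses is undecided with probability at most $(3/4)^{2^n/(2p)}$.

Mentioning and deciding do not depend on path numbers. Each clause therefore has at most $(2^m+3)^v$ assignments to consider. If the refutation has $s$ clauses, the union bound gives
$$s\,(2^m+3)^v\,(3/4)^{2^n/(2p)}\ \ge\ \tfrac12 .\qquad∎$$

*Proof of Theorem B.* The size of $\Gamma_{n,m}$ is polynomial in $n+m$. We can therefore choose $m=O(\log n)$ with $2^m>(q(|\Gamma_{n,m}|)+1)^2$. Put $\Gamma_n:=\Gamma_{n,m}$, and apply Lemma 5.2 and Theorem 5.4. The same bound holds for any $p$ polynomial in $n$. ∎

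# 6 Conclusion

## 6.1 Related Work

The closest predecessor of Theorem 4.3 is Avigad (2003), who eliminates Skolem functions in polynomial time from theories that code finite functions. Our sentences need not provide such a coding, and we also eliminate induction. Baaz et al. (2012) prove exponential bounds for deskolemising cut-free proofs. Komara (2019) gives a linear bound on proof length, without equality, when the cuts are suitably restricted. We make no claim about Pudlák's question for arbitrary sentences.

The finite model properties behind Proposition 3.9 are known (Grädel, 1999a; Hodkinson and Otto, 2003; Bárány et al., 2014, 2015). The idea of elements that remember a bounded part of their history comes from Rosati (2011) and Bárány et al. (2014). Fiuk (2026) gives a simple probabilistic construction for GF and derandomises it. We designed our variant so that it can be defined, ordered and verified by short first-order proofs. We know of no earlier polynomial bound on eliminating finite-model reasoning for these logics.

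Exponential separations between resolution and its refinements are known in propositional logic (Bonet et al., 2000). Razborov (2016) shows that narrow tree-like propositional refutations can be doubly exponentially long. Benedikt et al. (2022) separate several rewriting algorithms for GTGDs exponentially. Theorem 5.4 covers all strategies that obey Definition 5.1 at once. Its last step is the random restriction method in the style of Beame and Pitassi (1996).

## 6.2 Summary and Future Work

In the presence of cut, Skolem functions, order and finite induction shorten refutations of guarded sentences at most polynomially. Confining resolution to small clauses over the given signature can lengthen refutations exponentially for GTGDs, and doubly exponentially once a single disjunctive rule is present.

Two questions remain. The transformation of Theorem 4.3 is exponential in the join width, and we do not know whether this is necessary. Theorem 5.4 excludes new predicate symbols, and it would be useful to find a systematic way of introducing definitions during saturation that keeps the short proofs and still guarantees termination.
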